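# A Short Route from Uniform Pricing to Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the belief-cost geometry of Caraffa (2026), revising a probability density costs its Wasserstein length weighted by a relief $U$. The central theorem of that work says that entropy has constant slope for this cost exactly when $U$ is proportional to the Fisher information $J$. Its proof imports the Otto identity from the differential calculus of Wasserstein space. We prove the theorem, that identity included, from three computations: one application of Jensen's inequality, one derivative along the heat flow, and one change of variables. The proof uses no optimal map, displacement convexity, Kantorovich duality or Harnack inequality. It holds in every dimension and assumes no smoothness of the densities. It also covers the relief $cJ$ on the whole space, where $cJ$ is not continuous.

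## 1 Introduction

An agent that describes the world by a probability density, a *belief*, learns by changing that density. Caraffa (2026) charges each change by the distance the mass travels, at a rate set by the current belief. He then requires the rate to be fair, so that a nat of entropy has one price throughout the space. His Characterization II identifies the fair rates with the multiples of Fisher information.

The printed proof is brief because it borrows its main step, the *Otto identity*: the Wasserstein slope of entropy is $\sqrt J$. This step cannot be skipped, since the theorem implies it (Remark 6.1). We therefore count its proof as part of the proof of the theorem.

Several routes to the identity exist. The one cited by the source goes through optimal maps and displacement convexity (Ambrosio, Gigli and Savaré, 2008). The shortest route we know to its harder half goes through the heat semigroup, a logarithmic Harnack inequality and Kantorovich duality (Bakry, Gentil and Ledoux, 2015).

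We keep the heat flow of the second route and remove the rest. A single random variable of mean at most one replaces the Harnack and duality arguments. The remaining steps are arranged so that they apply directly to rough densities.

**Plan.** Section 2 outlines the argument and Section 3 fixes the definitions. Section 4 contains the entire proof. Section 5 applies it to the Fisher family, Section 6 examines the hypotheses, and Section 7 compares it with earlier proofs. Appendix A lists the dependencies.

## 2 Proposed formulation

> **Problem 1.** *Derive the equivalence between uniform pricing and $U=cJ$ from the definitions of entropy, Fisher information and transport distance, using only standard real analysis.*

We compute the slope $S$ of the entropy for the cost attached to $U$:

$$\boxed{\;S(p)=\sqrt{\frac{J(p)}{2U(p)}}\;}$$

The equivalence is read off this formula. Writing $p_t$ for the belief $p$ blurred by Gaussian noise, the three steps are:

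- a **comparison** (Lemma 4.1): $\operatorname{Ent}(p_t)\le \operatorname{Ent}(q)+W(p,q)^2/4t$ for every $q$;
- a **loss bound** (Lemma 4.2): blurring lowers $\operatorname{Ent}$ by at most $tJ(p)$;
- a **deformation** (in Theorem 4.3): moving the mass along a smooth field shows that the resulting bound on the slope is sharp.

> **Scope of the proof.** We prove Characterization II of Caraffa (2026) with its constant, for a larger class of reliefs. The three ingredients are known statements. The contribution is the shorter complete derivation and the weaker hypothesis on $U$.

## 3 Setting

### 3.1 Definitions

**Definition 3.1** (belief, entropy, Fisher information *(setting)*). Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^n$ with finite second moment. Its distance is
$$W(p,q)^2=\inf\,\mathbb E|X-Y|^2,$$
the infimum running over all couplings $X\sim p$, $Y\sim q$. We identify a measure with its density when it has one.

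Set $\operatorname{Ent}(p)=-H(p)=\int p\ln p$, with value $+\infty$ if $p$ has no density. The negative part of $p\ln p$ is integrable, because $p\ln p\ge p\ln g+p-g$ for the standard Gaussian density $g$.

If $p$ has a density whose distributional gradient is $\nabla p=vp$ with $v\in L^2(p;\mathbb R^n)$, set
$$J(p)=\int|v|^2\,dp=\int|\nabla p|^2/p.$$
Otherwise set $J(p)=+\infty$. We write $\|\cdot\|_p$ for the norm of $L^2(p;\mathbb R^n)$.

### 3.2 The two postulates

The source's first postulate fixes the form of the cost. The second asks that the slope of entropy be constant.

**Definition 3.2** (cost *(setting)*). A *relief* is a Borel function $U:\mathcal P_2\to[0,+\infty]$, with *domain* $D=\{0<U<\infty\}$. Its cost tensor is $2U g_{W}$, where $g_W$ is the transport metric. Its cost distance is
$$d_U(p,q)=\inf_\gamma\int_0^1\sqrt{2U(\gamma_t)}\,|\dot\gamma|(t)\,dt ,$$
over absolutely continuous curves from $p$ to $q$, with the convention $\infty\cdot0=0$. Restricting to curves of square-integrable speed changes nothing below.

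**Definition 3.3** (uniform pricing *(setting)*). For $p\in D$, the *slope* is
$$S(p)=\limsup_{W(p,q)\to0,\ q\ne p}\frac{(\operatorname{Ent}(p)-\operatorname{Ent}(q))^+}{d(p,q)},$$
with the usual convention $S(p)=+\infty$ when $\operatorname{Ent}(p)=+\infty$. There are two choices for $d$:

- the *tensor reading*, $d(p,q)=\sqrt{2U(p)}\,W(p,q)$, which gives the gradient norm for the cost tensor at $p$;
- the *length reading*, $d=d_U$.

The relief is *eikonal*, with constant $\kappa\in(0,\infty)$, if $S=\kappa$ on $D$.

The source writes its definition in the first form and argues in the second. We treat both together.

### 3.3 The cost class

For $\xi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$, put $T_\varepsilon=\mathrm{id}+\varepsilon\xi$ and $p^\varepsilon=(T_\varepsilon)_\#p$. Coupling $T_\varepsilon X$ with $T_{\varepsilon'}X$ gives
$$W(p^\varepsilon,p^{\varepsilon'})\le|\varepsilon-\varepsilon'|\,\|\xi\|_p. \tag{3.1}$$

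**Definition 3.4** (tame relief *(setting)*). A relief is *tame* if, at every $p\in D$:

- (a) $U$ is lower semicontinuous for $W$;
- (b) $U(p^\varepsilon)\to U(p)$ as $\varepsilon\downarrow0$, for each $\xi$.

By (3.1), a relief that is continuous at each point of $D$ is tame.

## 4 Characterization

### 4.1 Borrowed tools

We use the inequalities of Jensen and Cauchy–Schwarz, the convergence theorems of integration, the change of variables formula and the Riesz representation theorem. We also use two standard facts.

**B1** (heat kernel). The densities $k_t(z)=(4\pi t)^{-n/2}e^{-|z|^2/4t}$ satisfy $\partial_tk_t=\Delta k_t$ and $k_t*k_t=k_{2t}$. Write $p_t=p*k_t$. If $p$ is a density, then $p_t\to p$ in $L^1$ as $t\downarrow0$.

**B2** (metric speed). An absolutely continuous curve has a speed $|\dot\gamma|$ almost everywhere, and $W(\gamma_s,\gamma_t)\le\int_s^t|\dot\gamma|$ (Ambrosio, Gigli and Savaré, 2008, Theorem 1.1.2).

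For $p\in\mathcal P_2$ and $t>0$, the density $p_t$ is positive, bounded and in $\mathcal P_2$. Hence $\operatorname{Ent}(p_t)$ is finite.

### 4.2 What holds for every belief: two bounds on the blurred entropy

**Lemma 4.1** (comparison). *For all $p,q\in\mathcal P_2$ and $t>0$,*
$$\operatorname{Ent}(p_t)\le\operatorname{Ent}(q)+\frac{W(p,q)^2}{4t}.$$

*Proof.* We may assume $\operatorname{Ent}(q)<\infty$. Take any coupling $(X,Y)$ of $p$ and $q$, and an independent $Z\sim k_t$. Set
$$R=\frac{p_t(X+Z)}{q(Y)}\cdot\frac{k_t(X+Z-Y)}{k_t(Z)} .$$
Integrating out $Z$ gives $\mathbb E[R\mid X,Y]=p_{2t}(Y)/q(Y)$, so $\mathbb E R=\int_{\{q>0\}}p_{2t}\le1$. The logarithm of the second factor is $-(|X-Y|^2+2Z\cdot(X-Y))/4t$. By Jensen's inequality,
$$0\ \ge\ \mathbb E\ln R=\operatorname{Ent}(p_t)-\operatorname{Ent}(q)-\frac{\mathbb E|X-Y|^2}{4t}.$$
Take the infimum over couplings. ∎

**Lemma 4.2** (loss bound). *For all $p\in\mathcal P_2$ and $t>0$,*
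$$\operatorname{Ent}(p)\le\operatorname{Ent}(p_t)+tJ(p).$$

*Proof.* We may assume $J(p)<\infty$, with $\nabla p=vp$. Then $\nabla p_s=k_s*(vp)$, and Cauchy–Schwarz gives $|\nabla p_s|^2/p_s\le k_s*(|v|^2p)$.

Fix $\delta>0$ and let $\Phi(u)=u\ln(u+\delta)$, so that $\Phi''(u)=(u+2\delta)/(u+\delta)^2\le1/u$. For $s>0$,
$$\frac{d}{ds}\int\Phi(p_s)=\int\Phi'(p_s)\,\Delta p_s=-\int\Phi''(p_s)\,|\nabla p_s|^2\ \ge\ -J(p).$$
Both equalities are legitimate. Indeed, $\Phi'$ and $\Phi''$ are bounded on bounded subsets of $[0,\infty)$. Locally uniformly in $s>0$, the function $p_s$ and its first two space derivatives are dominated by a bounded integrable function, namely a multiple of $p$ convolved with a wider Gaussian.

Integrate from $s$ to $t$, and let $s\downarrow0$ along a sequence for which $p_s\to p$ almost everywhere. Fatou's lemma, applied to $\Phi(p_s)-p_s\ln\delta\ge0$, yields
$$\operatorname{Ent}(p)\le\int\Phi(p)\le\int p_t\ln(p_t+\delta)+tJ(p).$$
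Let $\delta\downarrow0$ and use monotone convergence. ∎

Adding the two lemmas and minimizing over $t$ gives the HWI inequality:
$$\operatorname{Ent}(p)\le\operatorname{Ent}(q)+\sqrt{J(p)}\;W(p,q)\qquad\text{whenever }J(p)<\infty. \tag{4.1}$$

### 4.3 Eikonal ⇔ Fisher family

**Theorem 4.3** (characterization of uniform pricing). *Let $U$ be any relief in the tensor reading, or any tame relief in the length reading. Then*
$$S(p)=\sqrt{J(p)/2U(p)}\qquad\text{for every }p\in D.$$
*Consequently $U$ is eikonal if and only if $U=cJ$ on $D$ for some $c>0$, and then $\kappa=1/\sqrt{2c}$.*

*Proof.* Fix $p\in D$ and put $w=\sqrt{2U(p)}$. If $\operatorname{Ent}(p)=\infty$, then $J(p)=\infty$ by Lemma 4.2, and both sides are infinite. So assume $\operatorname{Ent}(p)<\infty$.

*Upper bound.* For each $a\in(0,w)$ there is $\rho>0$ such that
$$d(p,q)\ge a\min\{W(p,q),\rho\}\qquad\text{for all }q. \tag{4.2}$$
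This is immediate in the tensor reading. In the length reading, use (a) to choose $\rho$ with $\sqrt{2U}\ge a$ on the ball of radius $\rho$ about $p$. A curve from $p$ to $q$ covers a length of at least $\min\{W(p,q),\rho\}$ inside that ball, which gives (4.2).

By (4.1) and (4.2), $S(p)\le\sqrt{J(p)}/a$. Let $a\uparrow w$.

*Lower bound.* We may assume $S(p)<\infty$. Fix $\xi\in C_c^\infty(\mathbb R^n;\mathbb R^n)$. For small $\varepsilon$ the map $T_\varepsilon$ is a diffeomorphism, and $p^\varepsilon\circ T_\varepsilon=p/\det DT_\varepsilon$. Therefore
$$\operatorname{Ent}(p)-\operatorname{Ent}(p^\varepsilon)=\int\ln\det(I+\varepsilon D\xi)\,dp=\varepsilon\int\operatorname{div}\xi\,dp+O(\varepsilon^2).$$
By (3.1), together with (b) in the length reading,
$$d(p,p^\varepsilon)\le(w+o(1))\,\varepsilon\,\|\xi\|_p.$$
The entropy difference is at most $(S(p)+o(1))\,d(p,p^\varepsilon)$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
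$$\int\operatorname{div}\xi\,dp\le w\,S(p)\,\|\xi\|_p\qquad\text{for all }\xi.$$
The Riesz theorem provides $v$ with $\|v\|_p\le wS(p)$ and $\int\operatorname{div}\xi\,dp=-\int v\cdot\xi\,dp$ for all $\xi$. This says that $\nabla p=vp$, so $\sqrt{J(p)}\le wS(p)$.

*Equivalence.* By the formula, $S=\kappa$ on $D$ exactly when $U=J/2\kappa^2$ on $D$. ∎

The limit in Definition 3.3 may also be taken as $d(p,q)\to0$, with the same value. By (4.2), that convergence implies convergence in $W$, and the test curves $p^\varepsilon$ converge in both senses.

## 5 Consequences: the Fisher family on the whole space

The proof of the characterization is complete. We now check that tameness includes the reliefs the theory is about.

**Corollary 5.1** (functions of $J$). *If $F:[0,\infty]\to[0,\infty]$ is continuous and nondecreasing, then $F(J)$ is tame. In particular, $cJ$ is eikonal in the length reading on all of $\{J<\infty\}$. A power law $cJ^\alpha$ is eikonal if and only if $\alpha=1$, for $\alpha\in\mathbb R$ in the tensor reading and for $\alpha\ge0$ in the length reading.*

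*Proof.* For (a), it suffices to prove the classical formula
$$J(p)=\sup_\xi\int(2\operatorname{div}\xi-|\xi|^2)\,dp,$$
since each integral is continuous in $p$.

If $\nabla p=vp$ with $v\in L^2(p)$, the integral equals $\|v\|_p^2-\|v+\xi\|_p^2$. Its supremum is $\|v\|_p^2$, by density of test fields.

Conversely, suppose the supremum is finite. Rescaling $\xi$ and applying the Riesz theorem gives $\nabla p=vp$ in distributions, with $v\in L^2(p)$. Translating $p$ by $z$ then moves it by at most $|z|\,\|v\|_p$ in total variation. Hence $p_t\to p$ in total variation, so $p$ has a density and $J(p)<\infty$.

For (b), we show that $J(p^\varepsilon)\to J(p)$. If $J(p)=\infty$, this follows from lower semicontinuity. Otherwise, differentiating $p^\varepsilon\circ T_\varepsilon=p/\det DT_\varepsilon$ gives
$$J(p^\varepsilon)=\int\bigl|(DT_\varepsilon)^{-\top}(v-\nabla\ln\det DT_\varepsilon)\bigr|^2\,dp .$$
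This tends to $J(p)$, because $DT_\varepsilon\to I$ and $\nabla\ln\det DT_\varepsilon\to0$ uniformly.

Finally, $J>0$ everywhere, since no probability density is constant. For $U=cJ^\alpha$, Theorem 4.3 gives $S^2=J^{1-\alpha}/2c$ on $\{J<\infty\}$. On Gaussians, $J$ takes every value in $(0,\infty)$, so $S$ is constant only for $\alpha=1$. ∎

## 6 Discussion: scope and limits

### What the hypotheses do

**Remark 6.1** (the Otto identity is part of the theorem). Take $p$ with $J(p)<\infty$, and let $U$ equal $J(p)$ at $p$ and $+\infty$ elsewhere. In the tensor reading, the equivalence and its constant state that the $W$-slope of $\operatorname{Ent}$ at $p$ is $\sqrt{J(p)}$. Every complete proof must therefore establish this identity.

**Remark 6.2** (two meanings of continuity). The source assumes that $U$ is continuous on $D$. In the tensor reading, Theorem 4.3 needs no such assumption. In the length reading there are two cases.

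1. *$U$ is continuous on $\mathcal P_2$ at each point of $D$.* Theorem 4.3 applies, but this case is degenerate. A nonempty $D$ contains a ball, hence a finitely supported measure, where $J=\infty$. Both sides of the equivalence then fail. Corollary 5.1 is what supplies eikonal reliefs in the length reading.

2. *Only the restriction of $U$ to $D$ is continuous.* The statement is then false. Let $U=J=n$ on the translates of the standard Gaussian, and $U=+\infty$ elsewhere. This set of translates is closed, leaving it has infinite cost, and entropy is constant on it. So $S=0$ although $U=J$ on $D$.

Thus, of the four ways to read the slope and the continuity hypothesis, Theorem 4.3 proves the three that are true.

**Remark 6.3** (semicontinuity gives one inequality). The upper bound uses only (a). Hence every lower semicontinuous eikonal relief satisfies $U\le J/2\kappa^2$ on $D$.

Equality can fail without (b). Start from $U=J$ and halve its value at one Gaussian. The result is lower semicontinuous. No length changes, because a curve has zero speed at almost every time it spends at a given point. This relief is therefore eikonal in the length reading, yet it is not proportional to $J$.

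### What is not claimed

- The inequalities of Section 4.2 and the Otto identity are not new.
- The source's results on the boundary and on curvature are separate statements. They are neither used nor reproved here.
- Lemma 4.1 uses the explicit Gaussian kernel. The semigroup proof is longer, but it also applies on curved spaces.

## 7 Related work

**Transport calculus.** The slope identity originates with Otto (2001), and the HWI inequality with Otto and Villani (2000). The treatment imported by the source (Ambrosio, Gigli and Savaré, 2008, §10.4) rests on optimal maps, their almost everywhere differentiability, and the displacement convexity of McCann (1997). Cordero-Erausquin (2002) gives a direct proof of HWI, also from optimal maps. Our lower bound is the standard inner variation, used by Jordan, Kinderlehrer and Otto (1998) and by Ambrosio, Gigli and Savaré.

**Heat-flow proofs.** This is the closest work. The plan of bounding $\operatorname{Ent}(p_t)$ from both sides and optimizing $t$ is due to Bobkov, Gentil and Ledoux (2001). Lemma 4.1 is the Euclidean form of inequality (12) in Bakry, Gentil and Ledoux (2015). They derive it from Wang's log-Harnack inequality, the Hopf–Lax semigroup, reversibility, Kantorovich duality and Gibbs' inequality. The variable $R$ condenses that chain into one use of Jensen's inequality.

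Lemma 4.2 is de Bruijn's identity combined with the decrease of $J$ under convolution (Stam, 1959). Bakry, Gentil and Ledoux give this step for suitably smooth densities. We use the familiar shift of the logarithm by $\delta$ to reach all densities at once.

**Information-theoretic proofs.** Yihong Wu proved the Gaussian HWI inequality by adding noise to a coupling; see the account in Courtade and Fathi (2023, §2). That argument compares a measure with the Gaussian reference, whereas a slope requires comparison with an arbitrary nearby $q$. Our use of a coupling follows his idea. Lemma 4.1 is also a relative of Shannon's lower bound in rate-distortion theory (Shannon, 1959).

**Other routes.** Gentil, Léonard, Ripani and Tamanini (2018) obtain HWI from entropic interpolations. Karatzas, Schachermayer and Tschiderer (2020) use a trajectorial analysis together with displacement convexity. Slopes for a length distance with a discontinuous weight are studied by Liu, Shanmugalingam and Zhou (2023).

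### Positioning

| Step | Source, with its import | Semigroup route | This paper |
|---|---|---|---|
| Upper bound on the slope | optimal maps, Jacobian formula, displacement convexity | log-Harnack, Hopf–Lax, duality, Gibbs, de Bruijn | one Jensen inequality, one derivative |
| Lower bound | inner variation | not treated | inner variation |
| Passage to $d_U$ | continuous reliefs | not treated | tame reliefs, including $cJ$ |

## 8 Perspectives

Remark 6.3 shows that, in the length reading, $cJ$ is pointwise maximal among lower semicontinuous eikonal reliefs with its constant and domain. It remains to describe all the others, that is, the ways of lowering $cJ$ without changing the slope of entropy. We leave this question open.

## 9 Conclusion

The slope of entropy for a relief $U$ is $\sqrt{J/2U}$. Gaussian blurring bounds it from above, and smooth deformations bound it from below. Uniform pricing therefore selects $U=cJ$, and the only property of $W$ needed beyond its being a distance is its definition by couplings.

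## Appendix A. Dependency table

| Statement | Direct dependencies |
|---|---|
| Lemma 4.1 | B1, Jensen |
| Lemma 4.2 | B1, Cauchy–Schwarz, convergence theorems |
| Theorem 4.3, upper bound | Lemmas 4.1 and 4.2, B2 |
| Theorem 4.3, lower bound | (3.1), change of variables, Riesz |
| Corollary 5.1 | Theorem 4.3, change of variables, Riesz |

No result of Caraffa (2026) enters any row.
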